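# The computational cost of borrowing strength with dependent extended gamma processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lijoi and Nipoti (2014) combine several samples of survival data by writing each hazard rate as the sum of a common and an idiosyncratic gamma process. We study the worst-case cost of evaluating the resulting Bayesian estimator of a survival function. The hyperparameters are fixed, the base measure is uniform, and the $N$ possibly censored times lie on a grid of polynomial size in the unit interval. For any number of samples, we give a deterministic approximation algorithm that runs in time $\exp(N^{1/3+o(1)})$. When both components are present, approximation within a small constant is NP-hard even if no sample has more than two subjects. Under the exponential time hypothesis, the exponent $1/3$ cannot be lowered. With samples of larger but bounded size, the same lower bounds hold for any additive error below $1/2$. Finally, with no complexity assumption, Gibbs samplers that update one sample at a time may need a number of steps exponential in $N$.

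KEYWORDS: Bayesian nonparametrics; Completely random measures; Computational complexity; Dependent processes; Extended gamma processes.

## 1 Introduction

Computation has been a central issue for mixture hazard models since Dykstra and Laud (1981) introduced the extended gamma process. Its posterior, like those of the more general models of Lo and Weng (1989) and James (2005), is explicit but involves very large combinatorial sums. Monte Carlo methods were therefore developed, for instance by Laud et al. (1996). For a monotone hazard and a single sample, Ho (2006) replaced the sum over partitions by a smaller, though still exponential, sum over S-paths, which he sampled with a Markov chain.

Lijoi and Nipoti (2014), henceforth LN, extended this theory to $\gamma$ related samples. In their main example the hazard rates are
$$\tilde h_\ell(t)=G_0(t)+G_\ell(t),\qquad \ell=1,\dots,\gamma, \tag{1}$$
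with independent gamma processes $G_0,\dots,G_\gamma$. For every $\gamma$ they describe the posterior given certain latent variables, and for $\gamma=2$ they integrate these out with a Gibbs sampler. Later work on hazard mixtures also relies on latent variables and simulation (Arbel et al., 2016; Camerlenghi et al., 2021; Del Sole et al., 2026). This raises the question of how much of the tractability of (1) survives when the latent variables are removed.

One might expect all of it to survive. Time is one-dimensional, the likelihood is log-concave in $(G_0,\dots,G_\gamma)$, and the samples are independent given $G_0$. Indeed, the posterior mean of a survival function can be computed in polynomial time if the samples are pooled, if they are independent, or if their number is bounded.

Our main result is that this fails for every intermediate degree of dependence once the number of samples is unrestricted. With fixed hyperparameters and a uniform base measure, approximating the estimator is NP-hard already for samples of size at most two. We also find the order of the difficulty. For $N$ subjects with times on a polynomial grid, time $\exp(N^{1/3+o(1)})$ always suffices, and under the exponential time hypothesis no smaller exponent does. To our knowledge, the literature contains neither a lower bound nor a subexponential algorithm for this model.

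Hardness of posterior computation is known for belief networks (Dagum and Luby, 1993) and topic models (Sontag and Roy, 2011). In those results the network or the topics are part of the input, whereas here the prior is fixed and only the data vary. Our proofs borrow several ideas. Phase coexistence was used in reductions for spin systems by Sly (2010) and Goldberg and Jerrum (2012). The exact exponent in the lower bound depends on the short probabilistically checkable proofs of Dinur (2007). The upper bound uses a data-uniform version of the step-function approximations that give prior mass bounds under monotonicity (see, e.g., Salomond, 2014).

Section 2 specifies the model and the computational problem. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Dependent extended gamma processes

We adopt the specification in Section 5 of LN, with $\gamma$ samples as in their Proposition 4. The kernel is $\beta\mathbb 1_{(0,t]}(y)$, the base measure is uniform on $[0,T]$, the total mass is $c$, and $z$ is the idiosyncratic fraction. Throughout, $c,\beta>0$, $T\ge1$ and $z\in[0,1]$ are fixed rational numbers on which constants may depend. Set
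$$a_0=c(1-z)/T,\qquad a_1=\dots=a_\gamma=a=cz/T,\qquad b=1/\beta .$$
On $[0,1]$ the model is then (1), where $G_\ell$ has Lévy intensity $a_\ell u^{-1}e^{-bu}\,du\,dy$.

A dataset $\mathbf D$ lists $N$ subjects, divided into nonempty samples. Subject $i$ belongs to sample $\ell(i)$ and either fails or is right-censored at $T_i\in(0,1]$. Let $\mathcal E$ be the set of failures and $d_\ell$ their number in sample $\ell$. The task is to evaluate
$$\hat S_1(t)=\mathbb E\Big[\exp\Big(-\int_0^t\tilde h_1(y)\,dy\Big)\,\Big|\,\mathbf D\Big],\qquad t\in(0,1].$$
We assume that $t$ and all the $T_i$ are multiples of $1/Q$ for an integer $Q$.

Put $K_\ell(y)=\sum_{i:\ell(i)=\ell}(T_i-y)_+$ for $\ell\ge 1$, and $K_0=\sum_{\ell\ge1}K_\ell$. The marginal likelihood is
$$Z(\mathbf D)=\mathbb E\Big[\exp\Big(-\sum_{\ell=0}^\gamma\int K_\ell\,dG_\ell\Big)\prod_{i\in\mathcal E}\big(G_0(T_i)+G_{\ell(i)}(T_i)\big)\Big].$$
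If $\mathbf D_t$ is obtained by adding to sample 1 a subject censored at $t$, then
$$\hat S_1(t)=Z(\mathbf D_t)/Z(\mathbf D). \tag{2}$$

Write $\mathbb E^*$ for expectation when the $G_\ell$ are independent with the tilted intensities $a_\ell u^{-1}e^{-(b+K_\ell(y))u}\,du\,dy$. Let $\psi_\ell=a_\ell\int_0^1\log(1+K_\ell/b)\,dy$, and define
$$L(g)=\exp\Big(-\sum_{i=1}^N\int_0^{T_i}g\Big)\;\mathbb E^*\prod_{i\in\mathcal E}\big(g(T_i)+G_{\ell(i)}(T_i)\big). \tag{3}$$
Exponential tilting gives $Z(\mathbf D)=e^{-\psi_1-\dots-\psi_\gamma}\,\mathbb E L(G_0)$. The posterior law of $G_0$ has density proportional to $L$ with respect to its prior law.

## 3 Evaluation of the Bayesian estimator

We begin with an elementary recursion. For $\gamma=1$ it exploits the same ordering of the data as the product formula in Theorem 2.1 of Ho (2006). It identifies the easy cases and serves as a subroutine.

**PROPOSITION 1.** *The estimator $\hat S_1(t)$ can be computed with relative error $2^{-j}$ in time*
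$$(N+j+\log Q)^{O(1)}\prod_{\ell:\,d_\ell\ge2}(d_\ell+1).$$
*The product can be omitted if $z\in\{0,1\}$. For any $\gamma$ and any nonnegative step function $g$ with rational values and jump times, $L(g)$ can be computed to the same accuracy in time polynomial in $j$ and the size of the input.*

In particular, for fixed hyperparameters, the two-sample estimator of LN needs no simulation. For $N/2$ pairs of failures, however, the product equals $3^{N/2}$. The next result does much better.

**PROPOSITION 2.** *There is a deterministic algorithm that, for any number and sizes of the samples, computes $\hat S_1(t)$ with relative error at most $1/N$ in time*
$$\exp\big\{O\big(N^{1/3}\log^3(2NQ)\big)\big\}.$$

The algorithm discretizes $G_0$ and enumerates its paths with about $N^{1/3}$ jumps. The proof shows that paths with more jumps are negligible for every dataset.

## 4 Lower bounds

### 4.1 Arbitrary algorithms

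We use the exponential time hypothesis (ETH) through the following consequence: satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al., 2001). Randomized ETH gives the same conclusion for algorithms that are correct with probability at least $2/3$.

Let $\mathcal P(q,\tau)$ be the problem of computing $\hat S_1(t)$ within additive error $\tau$, on inputs with $Q\le N$ and at most $q$ subjects in each sample. We call it *cube-root hard* if it is NP-hard and, under ETH, has no algorithm with running time $\exp\{O(N^\omega)\}$ for any $\omega<1/3$. We also require the latter for randomized algorithms under randomized ETH.

**PROPOSITION 3.** *Let $0<z<1$.*

*(i) There is $\tau>0$ such that $\mathcal P(2,\tau)$ is cube-root hard.*

*(ii) For every $\tau\in(0,1/2)$ there is $q$ such that $\mathcal P(q,\tau)$ is cube-root hard.*

**COROLLARY 1.** *Under ETH, for each problem in Proposition 3, the infimum of the exponents $\omega$ for which it can be solved in time $\exp\{O(N^\omega)\}$ equals $1/3$.*

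The other boundaries in Proposition 3 are also sharp. By Proposition 1, the problem takes polynomial time if $q=1$, $z=0$ or $z=1$. The constant answer $1/2$ achieves $\tau=1/2$.

The reduction encodes a graph with $n$ vertices in a life table with $2n$ failure times and about $n^2$ failures at each. Every vertex owns two consecutive times. The counts are chosen so that a jump of $G_0$ between these times gains slightly less in likelihood than it costs in prior probability. Two failures in one sample share an idiosyncratic process, and integrating it out couples the values of $G_0$ at their times. We use this coupling to penalize adjacent vertices that both lack a jump. The marginal likelihood then reveals the approximate size of the largest independent set. A block of early failures turns that information into a change of constant size in $\hat S_1(t)$.

### 4.2 Gibbs samplers

The latent variables of LN attribute each failure either to $G_0$ or to the idiosyncratic process of its sample. Call a Markov chain *local* if its state includes these attributions and each update preserves the posterior and changes attributions in at most one sample. The scheme in Appendix F of LN, extended to $\gamma$ samples with fixed hyperparameters, uses moves of this kind.

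**PROPOSITION 4.** *Let $0<z<1$. There are $c_0>0$ and datasets with $N\to\infty$, bounded $Q$ and at most two subjects per sample, with the following property. From a suitable initial distribution, every local chain remains at total variation distance at least $1/2-o(1)$ from the posterior for its first $e^{c_0N}$ updates.*

Thus the worst-case mixing time of these samplers is far larger than the running time in Proposition 2.

## 5 Concluding remarks

Unless $\mathrm P=\mathrm{NP}$, the conditional representation in Proposition 4 of LN cannot be turned into a formula for $\hat S_1$ that can be evaluated in polynomial time for all $\gamma$. The obstruction is the coexistence of common and idiosyncratic components, since either alone is tractable.

Our bounds concern the worst case. The hard datasets have many samples, tied times and substantial censoring, and we make no hardness claim for data generated by the model. We also condition on $(c,z,\beta)$, as do the posterior formulas of LN. The hyperpriors in their numerical illustrations are not covered. It remains open whether the same exponent holds with those hyperpriors, or with other Lévy intensities.

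## Appendix

### A Some basic facts

**Moments.** Under $\mathbb E^*$, the $j$th cumulant of $G_\ell(t)-G_\ell(s)$ is
$$\kappa_{\ell,j}(s,t)=a_\ell\int_s^t\!\!\int_0^\infty u^{j-1}e^{-(b+K_\ell(y))u}\,du\,dy=a_\ell(j-1)!\int_s^t(b+K_\ell(y))^{-j}dy .$$
The moment–cumulant formula gives
$$\mathbb E^*\prod_{i\in I}G_\ell(T_i)=\sum_{\Pi}\prod_{C\in\Pi}\kappa_{\ell,|C|}\big(0,\min_{i\in C}T_i\big), \tag{A.1}$$
where $\Pi$ ranges over the partitions of $I$. The same formula holds for a compound Poisson process, with its own cumulants.

**Paths with one visible jump.** Suppose $a_0>0$ and fix $s_0\in(0,1/2]$. Uniformly for $x$ in a bounded subset of $[0,\infty)$, the event
$$G_0(s_0-\tfrac1N)\le\tfrac1N,\qquad G_0(s_0)-G_0(s_0-\tfrac1N)\in[x,x+\tfrac1N],\qquad G_0(1)-G_0(s_0)\le\tfrac1N \tag{A.2}$$
has prior probability at least $N^{-O(1)}$. This follows from the gamma densities of the three independent increments.

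**Independent sets.** Write $\alpha(H)$ for the independence number of a graph $H$. We use the following known fact.

*There are constants $d$ and $g_0>0$ and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to pairs $(H,\alpha_0)$ with these properties. The graph $H$ has $n\le\nu(\log\nu)^{O(1)}$ vertices and maximum degree at most $d$, and $0\le\alpha_0\le n$. If the formula is satisfiable, then $\alpha(H)\ge\alpha_0$. Otherwise $\alpha(H)\le\alpha_0-g_0n$.*

Indeed, Dinur (2007), building on Ben-Sasson and Sudan (2008), produces $\nu(\log\nu)^{O(1)}$ Boolean constraints of bounded arity. They are all satisfiable if the formula is, and otherwise every assignment violates a fixed fraction. The expander replacement of Papadimitriou and Yannakakis (1991) bounds the number of occurrences of each variable at linear cost. Following Feige et al. (1996), take one vertex for each satisfying assignment of each constraint, and join inconsistent assignments. The independence number is the maximum number of simultaneously satisfiable constraints.

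### B Proof of Proposition 1

By (2) and tilting, it suffices to evaluate $\mathbb E^*\prod_{i\in\mathcal E}(G_0+G_{\ell(i)})(T_i)$. If $d_\ell=1$, then $G_\ell$ occurs in one factor only and can be replaced by its mean. If $d_\ell=0$, it does not occur.

Let $s_1<\dots<s_J$ be the distinct observed times, and put $s_0=0$. Define $f_r(x)$ as the conditional $\mathbb E^*$-expectation of the product of the factors with $T_i>s_r$, given that the remaining processes have values $x=(x_\ell)$ at $s_r$. This is a polynomial of degree at most $N$ in $x_0$ and at most $d_\ell$ in $x_\ell$. We have $f_J=1$ and need $f_0(0)$.

To pass from $f_r$ to $f_{r-1}$, first multiply by the linear factors of the failures at $s_r$. Then, one coordinate at a time, substitute
$$x_\ell^k\longmapsto\sum_{i=0}^k\binom ki x_\ell^{k-i}\,\mathbb E^*\big(G_\ell(s_r)-G_\ell(s_{r-1})\big)^i .$$
The moments follow from the cumulants by the recursion $\mu_k=\sum_{i=1}^k\binom{k-1}{i-1}\kappa_i\mu_{k-i}$. The number of operations is $N^{O(1)}$ times the number of coefficients, which is at most $(N+1)\prod_{d_\ell\ge2}(d_\ell+1)$.

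The result is a polynomial in the cumulants with nonnegative coefficients and degree at most $N$. Since $K_\ell$ is piecewise linear, each nonzero cumulant is an elementary integral, and it is at least $(2NQ)^{-O(N)}$. Polynomially many bits therefore give the stated relative accuracy.

If $z=0$, only the variable $x_0$ is present. For fixed $g$, the expectation in (3) factorizes over the samples, and the recursion evaluates each factor with one variable. Taking $g=0$ covers $z=1$. $\square$

### C Proof of Proposition 2

By Proposition 1 we may assume that $0<z<1$ and that $N$ is large. By (2), it suffices to compute $\mathbb EL(G_0)$ with relative error $O(N^{-2})$.

**Discretization.** Set $B=QN^5$ and
$$\Lambda=\{1/B,2/B,\dots,B\}\times\{1/B,2/B,\dots,1\},\qquad w(u,y)=a_0/(uB^2).$$
Let $G'$ be the compound Poisson process that has jumps of size $u$ at time $y$ with intensity $e^{-bu}w(u,y)$, for $(u,y)\in\Lambda$.

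Expand (3) and apply (A.1). This expresses $\mathbb EL(G_0)$ as $e^{-\psi_0}$ times a polynomial in the $\kappa_{0,j}(0,T_i)$, with nonnegative coefficients and degree at most $N$. The same expression gives $\mathbb EL(G')$ when the cumulants and
$$\psi_0=a_0\iint(1-e^{-K_0(y)u})\,u^{-1}e^{-bu}\,du\,dy$$
are replaced by their Riemann sums over $\Lambda$.

For fixed $y$, the integrand of a cumulant is proportional to a gamma density with integer shape at most $N$ and rate in $[b,b+N]$. That density is unimodal, is bounded by $b+N$, and has mass at most $N/(bB)$ beyond $B$. Discretizing $u$ thus causes relative error $O(N/B)$. Since $K_0$ is $N$-Lipschitz and each $T_i$ is on the grid, discretizing $y$ causes relative error $O(N^2/B)$.

The integrand of $\psi_0$ decreases in $u$. Both it and its Lipschitz constant in $y$ are at most $Ne^{-bu}$, so $\psi_0$ changes by $O(N/B)$. Altogether,
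$$\mathbb EL(G')=\big(1+O(N^3/B)\big)\,\mathbb EL(G_0). \tag{C.1}$$

Put $\bar L(g)=e^{-bg(1)}L(g)$. Up to the explicit factor $\exp(-\sum_\Lambda e^{-bu}w)$, the left side of (C.1) equals
$$\sum_{k\ge0}\frac1{k!}\sum_{((u_j,y_j))\in\Lambda^k}\bar L\Big(\sum_{j=1}^ku_j\mathbb 1_{[y_j,1]}\Big)\prod_{j=1}^kw(u_j,y_j). \tag{C.2}$$

**A nearly optimal path with few jumps.** Let $L_*$ be the supremum of $\bar L$ over the paths in (C.2). The path $\mathbb 1_{[1/B,1]}$ shows that $L_*\ge e^{-b-N}$. If $g(1)>B$, Hölder's inequality gives
$$\bar L(g)\le e^{-bg(1)}\big(g(1)+(a+N)/b\big)^N<e^{-b-N}.$$
Hence $L_*$ is attained at a path $g$ with $g(1)\le B$.

Let $\zeta=N^{-1/3}$ and define levels by $v_0=0$ and
$$v_{j+1}=\min\big\{B,\ v_j+\max(1,\lfloor\zeta Bv_j\rfloor)/B\big\}.$$
They reach $B$ after $J=O(N^{1/3}\log B)$ steps. Draw a single uniform variable $U$ on $[0,1]$. Round $x\in[v_j,v_{j+1})$ up to $v_{j+1}$ if $U<(x-v_j)/(v_{j+1}-v_j)$, and down to $v_j$ otherwise. Leave $B$ fixed.

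This rounding is monotone and unbiased. It turns $g$ into a path $g'$ with at most $J$ jumps, all in $\Lambda$. Moreover $|g'-g|\le\zeta g$, because a multiple of $1/B$ can lie strictly between $v_j$ and $v_{j+1}$ only if $v_{j+1}-v_j\le\zeta v_j$.

Let $\mathbb E_g$ be $\mathbb E^*$ reweighted by the product in (3) and normalized. Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give
$$\log\frac{\bar L(g')}{\bar L(g)}\ge-b(g'-g)(1)-\sum_{i=1}^N\int_0^{T_i}(g'-g)+\sum_{i\in\mathcal E}\mathbb E_g\frac{(g'-g)(T_i)}{(g+G_{\ell(i)})(T_i)}-N\zeta^2 .$$
Every term but the last is linear in $g'-g$ and has mean zero over $U$. So some $g'$ satisfies $\bar L(g')\ge L_*e^{-N^{1/3}}$. Each weight $w$ is at least $a_0B^{-3}$, and the orderings of the jumps of $g'$ cancel the factorial in (C.2). Therefore (C.2) is at least
$$L_*\exp\{-O(N^{1/3}\log^2B)\}. \tag{C.3}$$

**Truncation.** The total weight $|w|=\sum_\Lambda w$ is $O(\log B)$. The terms of (C.2) with $k>k_0$ sum to at most
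$$L_*\sum_{k>k_0}|w|^k/k!\le L_*e^{e|w|-k_0}.$$
By (C.3), some $k_0=O(N^{1/3}\log^2B)$ makes this at most $N^{-2}$ times the whole sum. There remain at most $(k_0+1)B^{3k_0}$ terms, and Proposition 1 evaluates each of them. $\square$

### D Proof of Proposition 3

Here $a,a_0>0$, and we write $G=G_0$.

#### D.1 A block of early failures

Consider a sample $\ell$ of $q\ge2$ subjects who all fail at a rational time $s\in(0,1/4]$. Put $Y=G_\ell(s)$. Its factor in the expectation in (3) is proportional to $e^{\varphi(g(s))}$, where
$$\varphi(x)=\log\frac{\mathbb E^*(x+Y)^q}{\mathbb E^*Y^q}.$$
This function increases from $\varphi(0)=0$ and grows logarithmically. Set $X=\frac12(\mathbb E^*Y^q)^{1/q}$ and $b'=b+qs$.

**LEMMA D.1.** *If $8b'X<q\log2-1$, then*
$$0<\rho:=\sup_{0<x\le X}\frac{\varphi(x)}x<\frac{\varphi(4X)}{4X}\le\rho_+:=\sup_{x>0}\frac{\varphi(x)}x<\infty .$$
*The condition can be met with $q=2$. With a suitable $q$, it can be met with $s$ arbitrarily small and $X$ arbitrarily large.*

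PROOF. The cumulants of $Y$ satisfy $\kappa_{j+1}\ge j\kappa_j/b'$. In (A.1), keep only the partitions in which the last element is not a singleton. This gives $\mathbb E^*Y^{j+1}\ge(j/b')\,\mathbb E^*Y^j$. Hence, for $j<q$, the coefficient of $x^j$ in $e^{\varphi(x)}$ is at most
$$\frac q{q-j}\,\frac{b'^j}{j!}\le\frac{(2b')^j}{j!}.$$
It follows that
$$(x/2X)^q\le e^{\varphi(x)}\le e^{2b'x}+(x/2X)^q .$$
Thus $\rho\le2b'+1/(4X)$ and $\varphi(4X)\ge q\log2$, which proves the first claim.

For fixed $q$, $X$ is continuous in $s$ and tends to zero with $s$. Since $2\log 2>1$, this settles the case $q=2$. At $s=1/q$ we have
$$\mathbb E^*Y^q\ge\kappa_q\ge\frac{a(q-1)!}{q(b+1)^q},$$
so $X\to\infty$ as $q\to\infty$. Given $X_0>0$ and large $q$, some rational $s\le1/q$ therefore has $X\in(X_0,2X_0)$. Then $b'\le b+1$, and the condition holds for large $q$. $\square$

Fix $q,s,X$ as in the lemma, and fix $\bar x\in(0,X)$. Below, $\varepsilon>0$ is a sufficiently small rational constant. Constants in $O(\cdot)$ do not depend on $\varepsilon$, $n$ or the graph. The notation $o(\cdot)$ refers to $n\to\infty$ with $\varepsilon$ fixed, uniformly over graphs.

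#### D.2 The dataset

Let $(H,\alpha_0)$ be as in Appendix A, with vertices $1,\dots,n$ and $n$ large. Put
$$p=2n,\quad\lambda=\lceil\log n\rceil,\quad M=n^2\lambda^2,\quad W=\lfloor\varepsilon M\rfloor,\quad\eta=\frac1{n\sqrt\lambda},\quad\Delta=\frac1{n\lambda}.$$
Note that $M\eta^2=\lambda$ and $n\eta\to0$. Let $t_i=1/2+(i-1)\Delta$ for $1\le i\le p+1$. All these times tend to $1/2$.

Vertex $u$ owns the *sites* $2u-1$ and $2u$. Each edge $\{u,u'\}$ gives two *links*, $\{2u-1,2u'\}$ and $\{2u,2u'-1\}$. Write $x_i=G(t_i)$, $\mathbf x=(x_1,\dots,x_p)$ and $x_0=G(s)$.

A sample consisting of one failure at $t_i$ contributes a factor $x_i+m_i$ to the expectation in (3). A sample consisting of two failures, at the sites of a link $e=\{i,j\}$, contributes
$$(x_i+m_{e,i})(x_j+m_{e,j})+v_e .$$
By (A.1), the numbers $m_i$, $m_{e,i}$ and $v_e$ converge uniformly to the respective positive constants
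$$m=\int_0^{1/2}\frac{a\,dy}{b+y},\qquad m'=\int_0^{1/2}\frac{a\,dy}{b+2y},\qquad v=\int_0^{1/2}\frac{a\,dy}{(b+2y)^2}.$$
Let $P(\mathbf x)$ be the sum over links of the logarithms of the two-failure factors.

Define
$$h=\bar x+m,\qquad h'=\bar x+m',\qquad\theta=\frac{2hv}{(h'^2+v)^2}\,\varepsilon,$$
$$\Omega_u=\frac1h\Big(1-\frac{\varepsilon\deg(u)h'}{h'^2+v}\Big)+\frac{\varepsilon\deg(u)h'^2}{(h'^2+v)^2},\qquad\delta_u=\Big(\frac{2-\theta}{\Omega_u}\Big)^{1/2}=\sqrt{2h}+O(\varepsilon).$$
With $C=20\sqrt h$, the target levels are
$$x^*_{2u-1}=\bar x+\eta(Cu-\delta_u),\qquad x^*_{2u}=\bar x+\eta(Cu+\delta_u).$$
Put $A=\lceil h\rceil+2$, $R_i=M\{n\lambda+A(p-i)\}$ and $r_i=R_i\Delta=M(1+o(1))$. Choose integers $M_i$ within distance 1 of
$$(x_i^*+m_i)\big(r_i-W\partial_iP(\mathbf x^*)\big). \tag{D.1}$$
Then $M_i=M(h+O(\varepsilon)+o(1))$, so $0<M_i\le AM-dW$.

The *core* of the dataset consists of:

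1. $M_i$ one-subject samples failing at $t_i$, for each $i\le p$;
2. $W$ two-subject samples failing at the two sites of each link;
3. censored one-subject samples that bring the number of core subjects leaving at each $t_i$, $i\le p$, to $AM$;
4. $R_p$ one-subject samples censored at $t_{p+1}$.

The core has $N_0=M(n\lambda+Ap)$ subjects, of whom $R_i$ are at risk on $(t_i,t_{i+1}]$. We add $k=\lambda N_0$ copies of the sample of Section D.1, and $R-N_0$ one-subject samples censored at $1/2$. The integer $R$ will be chosen between
$$R_-=\Big\lceil\frac{k\rho}{1/2-s}\Big\rceil\qquad\text{and}\qquad R_+=\Big\lceil\frac{k(\rho_++1)}{1/2-s}\Big\rceil .$$
For large $n$ we have $R_->N_0$. For every such choice, $N$ is of order $k$, hence of order $n^3\lambda^4$.

Define
$$F(\mathbf x)=\sum_{i=1}^p\{M_i\log(x_i+m_i)-r_ix_i\}+WP(\mathbf x).$$
By (3), $L(G)$ is proportional to
$$\exp\Big\{k\varphi(x_0)-kq\int_0^sG-R\int_0^{1/2}G\Big\}\;e^{F(\mathbf x)}\;\prod_{i=1}^p\exp\Big\{-R_i\int_{t_i}^{t_{i+1}}(G-x_i)\Big\}. \tag{D.2}$$
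Let $Z_-$ and $Z_+$ be the prior integrals of (D.2) over $\{x_0\le X\}$ and $\{x_0>X\}$.

#### D.3 The likelihood and the cost of a jump

For a site $i$ of vertex $u$, write $x_i=x_i^*+\eta\delta_uw_i$. With $|\cdot|$ the Euclidean norm, let
$$\mathcal B=\{\mathbf x:|w|^2\le6n\},\qquad\mathcal Q(w)=(1-\theta/2)|w|^2-\theta\sum_{\text{links }\{i,j\}}w_iw_j .$$
On $\mathcal B$, all coordinates equal $\bar x+o(1)$.

**LEMMA D.2.** *The function $F$ decreases in each coordinate on $[X,\infty)^p$. Moreover,*
$$F(\mathbf x)=F(\mathbf x^*)-\lambda\{\mathcal Q(w)+O(\varepsilon^2n)+o(n)\}\quad\text{on }\mathcal B, \tag{D.3}$$
*and $F(\mathbf x)\le F(\mathbf x^*)-5\lambda n$ on $[0,\infty)^p\setminus\mathcal B$.*

PROOF. If $x_i\ge X$, then $\partial_iF/M\le h/(X+m)-1+O(\varepsilon)+o(1)$, which is negative because $\bar x<X$.

By (D.1), $\partial_iF(\mathbf x^*)=O(1)$. On $\mathcal B$, direct differentiation gives $\partial_i^2F=-M(\Omega_u+o(1))$ at the sites of $u$. For a link $\{i,j\}$ it gives
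$$\partial_i\partial_jF=M\Big\{\frac{\varepsilon v}{(h'^2+v)^2}+o(1)\Big\}.$$
The other mixed derivatives vanish, and each site lies in at most $d$ links. Taylor's formula yields (D.3), since $\Omega_u\delta_u^2=2-\theta$ and $\delta_u\delta_{u'}=2h+O(\varepsilon)$.

Next, $F$ is concave on $[0,\infty)^p$. To see this, fix a link and put $\hat x_i=x_i+m_{e,i}$. The second derivative of $\log(\hat x_i\hat x_j+v_e)$ in a direction $\xi$ is at most
$$\frac{2v_e|\xi_i\xi_j|}{(\hat x_i\hat x_j+v_e)^2}\le\frac14\Big(\frac{\xi_i^2}{\hat x_i^2}+\frac{\xi_j^2}{\hat x_j^2}\Big).$$
The ratios $(x_i+m_i)/\hat x_i$ are bounded. For small $\varepsilon$, the terms $-M_i\xi_i^2/(x_i+m_i)^2$ therefore dominate the contribution of $WP$.

Finally, $\mathcal Q(w)\ge(1-O(\varepsilon))|w|^2$. So (D.3) gives $F\le F(\mathbf x^*)-5\lambda n$ on the boundary of $\mathcal B$, and concavity extends this bound to the exterior. $\square$

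Call $(t_i,t_{i+1}]$ *cell $i$*, and let $J_i$ be the increment of $G$ over it. Define the sub-probability measures
$$\pi_i(I)=\mathbb E\Big[\exp\Big\{-R_i\int_{t_i}^{t_{i+1}}(G-x_i)\Big\};\ J_i\in I\Big].$$
By independence of increments, they describe the product in (D.2) cell by cell. Put $\sigma=\eta/\lambda$.

**LEMMA D.3.** *Uniformly in $i$ and in $0\le x\le C\eta$,*
$$\pi_i([\sigma,\infty))\le e^{-(2-o(1))\lambda},\qquad\pi_i([0,\sigma])\ge\tfrac12,\qquad\pi_i([x,x+\sigma])\ge e^{-(2+o(1))\lambda}.$$

PROOF. The Laplace transform of $J_i$ gives
$$\mathbb P(J_i>n^{-3})\le2\,\mathbb E(1-e^{-n^3J_i})\le2a_0\Delta\log(1+n^3/b)=O(1/n).$$
Given $J_i$, the probability measure $dG/J_i$ on the cell has uniform mean, because the increments are exchangeable. By Jensen's inequality, the conditional mean of the exponential weight is at most
$$\frac1\Delta\int_0^\Delta e^{-R_iJ_iy}\,dy\le\frac1{r_iJ_i}.$$
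Since $\sigma>n^{-3}$ and $r_i\sigma\ge n$, the first bound follows. On $\{J_i\le n^{-3}\}$ the weight is $1-o(1)$, which gives the second.

For the third, split off the final part of the cell, of length $\Delta'=\Delta/(M\eta)=n^{-2+o(1)}$. Require an increment of at most $n^{-3}$ before this part, and an increment in $[x+\sigma/4,x+\sigma/2]$ within it. On that interval, the gamma density with shape $a_0\Delta'$ is at least a constant times $\Delta'/\eta$. The event thus has probability at least $n^{-2-o(1)}$. On it, $J_i\in[x,x+\sigma]$, and the exponent of the weight has absolute value at most $r_in^{-3}+O(R_i\Delta'\eta)=O(1)$. $\square$

#### D.4 The marginal likelihood and independent sets

**LEMMA D.4.** *Uniformly for $R_-\le R\le R_+$,*
$$\log Z_-=F(\mathbf x^*)-\lambda\{4n-\theta\alpha(H)+O(\varepsilon^2n)+o(n)\}.$$
*The fraction of $Z_-$ due to $\mathbf x\notin\mathcal B$ tends to zero.*

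PROOF. For a vertex set $U$, let $w^U$ equal $(1,-1)$ at the sites $(2u-1,2u)$ of each $u\in U$, and zero elsewhere. If $U$ spans $e(U)$ edges, then
$$\mathcal Q(w^U)-2|U|=-\theta\{|U|-2e(U)\}\ge-\theta\alpha(H). \tag{D.4}$$
The inequality follows by deleting one endpoint of each spanned edge. Equality holds for a maximum independent set.

*Upper bound.* On $\{x_0\le X\}$ the first factor of (D.2) is at most one, since
$$R\int_0^{1/2}G\ge R(1/2-s)x_0\ge k\rho x_0\ge k\varphi(x_0).$$
By Lemma D.2, the exterior of $\mathcal B$ therefore contributes at most $\exp\{F(\mathbf x^*)-5\lambda n\}$.

Cover $\mathcal B$ by the grid cubes of side $\sigma$ that meet it. They lie in a Euclidean ball of radius $O(\eta\sqrt p)$, whose volume is at most $O(\eta)^p$. Their number is thus at most $O(\lambda)^p=e^{o(\lambda n)}$.

Fix a cube, and let $\mathbf x$ maximize $F$ on its intersection with $\mathcal B$. Call a cell $i<p$ *flat* if $x_{i+1}-x_i<3\sigma$, and let $f$ be the number of flat cells. Every other cell $i<p$ has increment at least $\sigma$ throughout the cube. By Lemmas D.2 and D.3, the intersection contributes at most
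$$\exp\big[F(\mathbf x^*)-\lambda\{4n+\mathcal Q(w)-2f-O(\varepsilon^2n)-o(n)\}\big]. \tag{D.5}$$

Let $U$ be the set of vertices $u$ whose cell $2u-1$ is flat, and put $y=w-w^U$. The identity
$$x_{2u}-x_{2u-1}=\eta\delta_u(2+w_{2u}-w_{2u-1})$$
shows that $y_{2u-1}-y_{2u}\ge-O(1/\lambda)$ for $u\in U$. Hence $\langle y,w^U\rangle\ge-o(n)$. Expanding $\mathcal Q$, we obtain for small $\varepsilon$
$$\begin{aligned}\mathcal Q(w)&\ge\mathcal Q(w^U)-o(n)-\theta d\sqrt{2n}\,|y|+\{1-\theta(1+d)/2\}|y|^2\\&\ge\mathcal Q(w^U)+\tfrac12|y|^2-2\theta^2d^2n-o(n).\end{aligned}$$

Now consider an even cell $2u<p$. If $|w_{2u}|\le4$ and $|w_{2u+1}|\le4$, then
$$x_{2u+1}-x_{2u}\ge\eta(C-5\delta_u-5\delta_{u+1})\ge5\eta\sqrt h,$$
so the cell is not flat. Every flat even cell thus has an endpoint $i$ with $|y_i|>3$. Distinct even cells have disjoint endpoints, so $|y|^2\ge9(f-|U|)$. With (D.4), this gives
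$$\mathcal Q(w)-2f\ge-\theta\alpha(H)-O(\varepsilon^2n)-o(n).$$
Inserting this in (D.5) and summing over the cubes proves the upper bound.

*Lower bound.* Let $U$ be a maximum independent set, and let $\mathbf x^U$ correspond to $w^U$. Its increments vanish in the cells $2u-1$ with $u\in U$. In the other cells $i<p$ they lie in $[\eta\sqrt h,C\eta]$.

Impose the first two conditions of (A.2) with $s_0=1/2$ and $x=x_1^U$. This event has probability at least $N^{-O(1)}$. On it, $x_0\le X$ and the first factor of (D.2) is at least $e^{-O(1)}$.

Then proceed through the cells in order. In the cells $2u-1$ with $u\in U$, and in cell $p$, require $J_i\le\sigma$. In every other cell require $x_{i+1}\in[x^U_{i+1},x^U_{i+1}+\sigma]$. Inductively $x_i\in[x_i^U,x_i^U+2\sigma]$ for $i\le p$, so Lemma D.3 applies at each step. The total weight of these requirements is at least
$$2^{-n-1}\exp\{-(2+o(1))\lambda(2n-1-\alpha(H))\}.$$
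The resulting $\mathbf x$ lies in $\mathcal B$ and has $\mathcal Q(w)=(2-\theta)\alpha(H)+o(n)$. Now (D.3) gives the lower bound. Comparing it with the bound for the exterior of $\mathcal B$ proves the last assertion. $\square$

#### D.5 Completion of the reduction

Define
$$\Psi(R)=\max_{x\ge X}\big\{k\varphi(x)-R(1/2-s)x+F(x,\dots,x)\big\}.$$
For $R\ge R_-$ the maximum is attained in a fixed interval $[X,X_1]$. This is because $\varphi(x)-\rho x\to-\infty$ and $F(x,\dots,x)$ decreases for $x\ge X$.

On $\{x_0>X\}$ we have $x_i\ge x_0$ for all $i$, so Lemma D.2 gives $F(\mathbf x)\le F(x_0,\dots,x_0)$. Hence $Z_+\le e^{\Psi(R)}$. Conversely, apply (A.2) with $s_0=s$ and $x$ a maximizer. On that event the logarithm of (D.2) is $\Psi(R)+O(1)$. Therefore
$$\log Z_+=\Psi(R)+O(\lambda). \tag{D.6}$$

We choose $R$ so that $\Psi(R)$ matches
$$\Psi_0=F(\mathbf x^*)-\lambda\{4n-\theta(\alpha_0-g_0n/2)\}.$$
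Both $\Psi_0$ and $F(x,\dots,x)$, for bounded $x$, are $O(N_0)=o(k)$. By Lemma D.1,
$$\Psi(R_-)\ge k\{\varphi(4X)-4X\rho\}-o(k)>\Psi_0,\qquad\Psi(R_+)\le-kX+o(k)<\Psi_0 .$$
Consecutive values of $\Psi$ differ by at most $X_1$. Thus some integer $R$ has $\Psi(R)=\Psi_0+O(1)$. It can be found in polynomial time by trying every $R$ and maximizing over a grid of mesh $k^{-2}$ in $[X,X_1]$. The rest of the dataset is also computable in polynomial time.

With this $R$, Lemma D.4 and (D.6) give
$$\log(Z_-/Z_+)=\lambda\big\{\theta(\alpha(H)-\alpha_0+g_0n/2)+O(\varepsilon^2n)+o(n)\big\}.$$
Since $\theta$ is a positive constant times $\varepsilon$, we can fix $\varepsilon$ so that the $O(\varepsilon^2n)$ term is at most $\theta g_0n/4$ in absolute value. If the formula is satisfiable, the posterior then concentrates on $\{x_0\le X,\ \mathbf x\in\mathcal B\}$, where $G(1/2)=\bar x+o(1)$. If it is unsatisfiable, the posterior concentrates on $\{G(s)>X\}$.

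Let sample 1 be one of the one-subject samples censored at $1/2$. It has no failures, so $G_1$ is a posteriori independent of $G$ and follows its tilted law. For fixed rational $t\in(s,1/2]$, the factor $S^*(t)=\mathbb E^*\exp(-\int_0^tG_1)$ does not depend on $n$. By Jensen's inequality it lies in $[e^{-at^2/(2b)},1]$. We conclude that
$$\begin{aligned}\hat S_1(t)&\ge S^*(t)\,e^{-\bar xt}-o(1)&&\text{if the formula is satisfiable,}\\ \hat S_1(t)&\le S^*(t)\,e^{-X(t-s)}+o(1)&&\text{otherwise.}\end{aligned}\tag{D.7}$$

For (i), take $q=2$, $t=1/2$ and $\bar x=X/4$. Since $s\le 1/4$, the limiting bounds in (D.7) differ by at least $S^*(1/2)(e^{-X/8}-e^{-X/4})$. Let $\tau$ be one third of this number.

For (ii), choose a rational $t\le1/2$ with $e^{-t-at^2/(2b)}>1/2+\tau$. By Lemma D.1, choose $q$ and $s\le t/2$ such that $X>1$ and $e^{-Xt/2}<1/2-\tau$. Take $\bar x=1$.

In both cases, an approximation within $\tau$ decides satisfiability for all large $n$. The times have a common denominator $Q=O(n\lambda)$, so $Q\le N$, and no sample has more than $q$ subjects. This proves NP-hardness. Finally,
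$$N=O(n^3\lambda^4)\le\nu^3(\log\nu)^{O(1)}.$$
An algorithm running in time $\exp\{O(N^\omega)\}$ with $\omega<1/3$ would thus decide satisfiability in time $2^{o(\nu)}$. The reduction is deterministic, so the same argument applies to randomized algorithms. Together with Proposition 2, this also proves Corollary 1. $\square$

### E Proof of Proposition 4

We use a standard bottleneck argument (Levin and Peres, 2017, Chapter 7). Take $q=2$ and $s$ as in Lemma D.1. The data consist of $k$ pairs failing at $s$ and $R=\lceil k\rho_+/(1/2-s)\rceil$ one-subject samples censored at $1/2$. Then $N$ is of order $k$, and $L(G)$ is proportional to the first factor of (D.2).

This factor is at most $\exp\{k(\varphi(x_0)-\rho_+x_0)\}\le1$. On $\{X/2<x_0\le X\}$ it is at most $e^{-k(\rho_+-\rho)X/2}$. Apply (A.2) at $s_0=s$, first with $x=0$ and then with a maximizer of $\varphi(x)/x$, which exceeds $X$. On both events the factor is at least $e^{-O(1)}$. Thus $\{x_0\le X/2\}$ and $\{x_0>X\}$ each have posterior probability at least $N^{-O(1)}$, while the region between them has exponentially small probability.

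Let $V$ be the number of failures attributed to $G_0$. Given $G_0$ and the data, $V$ is a sum of $k$ independent variables in $\{0,1,2\}$, each with generating function $y\mapsto e^{\varphi(yx_0)-\varphi(x_0)}$. Their common mean $\mu(x_0)=x_0\varphi'(x_0)$ is strictly increasing, because $x_0\mu'(x_0)$ is their variance.

Put $\bar\mu=\{\mu(X/2)+\mu(X)\}/2$. By Hoeffding's inequality, both $\{V\le k\bar\mu\}$ and $\{V>k\bar\mu\}$ have posterior probability at least $N^{-O(1)}$. For the same reason, $\{|V-k\bar\mu|\le2\}$ has posterior probability at most $e^{-2c_0N}$ for some $c_0>0$.

One of the first two events has probability at most $1/2$. Start the chain from the posterior conditioned on that event. Since updates preserve the posterior, the law of the chain always has density at most $N^{O(1)}$ with respect to it. Each update changes $V$ by at most 2, so leaving the initial event requires a visit to $\{|V-k\bar\mu|\le2\}$. The probability of such a visit within $e^{c_0N}$ updates is at most $N^{O(1)}e^{-c_0N}=o(1)$. $\square$
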